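# The adaptivity gap of profit maximization in social networks: polynomial for one batch, polylogarithmic for two

Claude

*Autonomous unpublished manuscript*

**Abstract**

In adaptive profit maximization, $k$ seeds are chosen one at a time in a network of $n$ nodes, the whole cascade of each seed is observed, and every pair of active nodes earns a nonnegative profit. We study the value of these observations under the independent cascade model, for $2\le k\le n$. Let $\chi$ be the largest expected spread of $k$ seeds, divided by $k$. We prove that the adaptivity gap is $O(\sqrt\chi\log^5 n)$ and construct networks where it is $\Omega(\sqrt\chi)$. In terms of size alone, the worst-case gap lies between $\Omega((n/k)^{1/4})$ and $O((n/k)^{1/3}\log^5n)$. One observation removes the polynomial loss: on every network, two batches of seeds earn an $\Omega(1/\log^5 n)$ fraction of the fully adaptive optimum. Finally, any $\alpha$-approximation algorithm for the non-adaptive problem yields, in randomized polynomial time, a two-batch $O(\alpha\log^6n)$-approximation for the adaptive problem.

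**Keywords** Profit maximization · Adaptivity gap · Adaptive non-submodular · Batch policy · Social networks

## 1 Introduction

Influence maximization asks for a few seeds whose cascade reaches as many users as possible [13]. For products such as online games, revenue comes from interactions between users, so it is a sum over pairs of active nodes. Gao et al. [8] introduced the adaptive version of this problem, in which each seed is chosen after the earlier cascades have been seen. They showed that its objective is not adaptive submodular and proposed a sandwich policy with a data-dependent guarantee. They also raised the question of the adaptivity gap, which they examined by experiment.

Waiting for a cascade to end takes time. A provider therefore needs to know how much adaptivity can gain, how many observations are needed to obtain that gain, and whether a good adaptive policy is harder to compute than a good seed set.

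For the number of active nodes, the gain is at most logarithmic [2]. Pairs behave differently. A critical cascade usually dies out and occasionally becomes very large. A provider who sees in which community this happened can seed a valuable partner of that community. A provider who commits in advance gets only the average.

Our results are as follows. All of them concern the independent cascade (IC) model on directed graphs, with full-adoption feedback, nonnegative pairwise profits and $2\le k\le n$.

- Two batches of seeds come within a factor $O(\log^5 n)$ of the best fully adaptive policy with the same budget (Theorem 1).
- The adaptivity gap is $O(\min\{\sqrt\chi,(n/k)^{1/3}\}\log^5n)$, where $\chi$ is the largest expected spread per seed (Theorem 2).
- The gap can be $\Omega(\sqrt\chi)$ and $\Omega((n/k)^{1/4})$, even on acyclic networks with profits in $\{0,1\}$ (Theorem 3). The dependence on $\chi$ is thus tight up to the logarithmic factor. We do not determine the exact exponent of $n/k$.
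- Approximating the adaptive problem reduces in randomized polynomial time to approximating the non-adaptive one, with a loss of $O(\log^6n)$ (Theorem 5).

Section 2 reviews related work and Sect. 3 sets up the problem. Section 4 treats two-batch policies, Sect. 5 bounds the adaptivity gap, and Sect. 6 gives the algorithm.

## 2 Related work

Kempe et al. [13] formulated influence maximization. Wang et al. [19] studied the non-adaptive maximization of activity on edges between active nodes, using the sandwich strategy of Lu et al. [17]. Gao et al. [8] allowed profits on all pairs and adaptive seeding.

Golovin and Krause [9] introduced adaptive submodularity. Under that assumption, Esfandiari et al. [6] showed that polylogarithmically many batches nearly match the greedy guarantee. Fujii and Sakaue [7] relaxed the assumption and obtained bounds in terms of a submodularity ratio. Polylogarithmic adaptivity gaps are known for subadditive objectives of independent items [10, 15]. Our objective is not subadditive, and different cascades are dependent.

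For influence maximization with full-adoption feedback, Chen and Peng [4] bounded the gap on special graphs, and D'Angelo et al. [5] proved the general bound $\lceil n^{1/3}\rceil$. The closest work to ours is by de Azevedo and Hennebelle [2], who place the worst-case gap between $(3+\sqrt5)/2$ and $O(\log n/\log\log n)$. Their results allow node weights but not profits on pairs. Our Lemma 2 is an abstract form of their depletion argument, and Lemma 3 is a weaker form of their upper bound.

We borrow several other ideas. The multiplicative update in Lemma 5 follows online selection and covering algorithms [1, 3]. The truncation in Lemma 6 is the convolution of a submodular function with a modular one [16]. Lemma 8 is a directed version, with a logarithmic loss, of an inequality conjectured by Kozma and Nitzan [14]. That inequality has been proved for undirected graphs (see [12] and its references) and is applied to them in [2].

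## 3 Adaptive profit maximization problem

### 3.1 Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes. Each edge $e$ is live independently with probability $p_e$. For $U\subseteq V$, let $I_U(S)$ be the set of nodes reachable from $S\cap U$ by live paths inside $U$, and put $I=I_V$. We write $\log$ for $\log_2$.

The profit function $c:V\times V\to\mathbb R_{\ge0}$ is symmetric, with $c(v,v)=0$ and maximum value $c_{\max}>0$. Put $c(X,Y)=\sum_{u\in X,v\in Y}c(u,v)$. An active set $A$ earns $c(A,A)/2$.

**Definition 1** A *policy* chooses at most $k$ seeds in sequence, possibly using independent randomness. After each seed it sees the states of all edges leaving active nodes. An *$r$-batch policy* places its seeds in $r$ groups and observes only between groups. The best expected profits of these two classes are $\mathrm{OPT}$ and $\mathrm{OPT}_r$. The *adaptivity gap* is $\mathrm{OPT}/\mathrm{OPT}_1$.

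Note that $\mathrm{OPT}_1\ge c_{\max}$. The *spread per seed* is
$$\chi=\frac1k\max_{|S|\le k}\mathbb E|I(S)|\ge1 .$$

A *weight* is a function $w:V\to\mathbb R_{\ge0}$, extended additively to sets. For a set $X$, let $c_X$ be the weight $v\mapsto c(X,\{v\})$. Define
$$\sigma_U(w,S)=\mathbb E\,w(I_U(S)),$$
where the expectation is over a fresh realization with $U,w,S$ held fixed. We use three standard facts.

- **(F1)** $\sigma_U(w,S)$ is linear in $w$, nondecreasing in $U$, and monotone submodular in $S$ [13].
- **(F2)** Given the history, with inactive set $U$, the edges of $G[U]$ are still independent with their original probabilities. Seeding $T$ then activates exactly the new nodes $I_U(T)$. This holds because no live edge leaves the active set and no edge of $G[U]$ has been seen.
- **(F3)** A policy can be run after other seeds, or in a larger induced subgraph, by ignoring the extra feedback. The active set then contains its original active set.

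Seeds may repeat or be active already, so we may assume that exactly $k$ are used. For a run on $G[U_0]$ with seeds $s_1,\dots,s_k$, we write $U_j$ for the inactive set after step $j$ and $X_j=U_{j-1}\setminus U_j$.

We also use the Harris inequality [11], which says that increasing events of independent variables are positively correlated.

**Remark 1** We do not use the sandwich bounds of [8]. Their lower bound, which counts pairs reached from a common seed, is in fact not adaptive submodular, contrary to [8, Theorem 6]. Take edges $(v,a)$ and $(v,b)$ of probability $1$, an edge $(a,a')$ of probability $1/2$, and a single profitable pair with $c(a',b)=1$. The marginal benefit of $v$ rises from $1/2$ to $1$ when $a$ is seeded and $(a,a')$ is seen to be live.

### 3.2 Two benchmarks

For a seed set $T$, define the weight $w_T(u)=\sigma_V(c_{\{u\}},T)$. It is monotone and subadditive in $T$. Let
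$$N=\max_{|S|,|T|\le k}\sigma_V(w_T,S)\ \ge c_{\max}.$$

**Definition 2** For a price $\lambda\ge0$, the *follow-up value* of $S$ in $G[U]$ is
$$\mu_U^\lambda(S)=\max_{T}\ \mathbb E\big[c(I_U(S),I_U(S\cup T))-\lambda|T|\big].$$
The maximum is over rules that choose a set $T$ of at most $k$ nodes after seeing the feedback of $S$. Put $M=\max_{|S|\le k}\mu^0_V(S)$.

By (F3), $\mu^\lambda_U(S)$ is nondecreasing in $U$ and in $S$. By (F2), with $X=I_U(S)$,
$$\mu_U^\lambda(S)=\mathbb E\Big[c(X,X)+\max_{|T|\le k}\big(\sigma_{U\setminus X}(c_X,T)-\lambda|T|\big)\Big].\tag{1}$$

**Lemma 1** *(a) $N\le12\,\mathrm{OPT}_1$.*

*(b) Let $|S|\le k$, and split $S$ into three parts of size at most $\lfloor k/2\rfloor$. For some part $S'$, with $X'=I(S')$,*
$$\mathbb E\max_{|T|\le\lceil k/2\rceil}\sigma_{V\setminus X'}(c_{X'},T)\ \ge\ \tfrac16\big(\mu^0_V(S)-2\,\mathrm{OPT}_1\big).$$
*Consequently $M\le8\,\mathrm{OPT}_2$.*

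*Proof* (a) Let $Z=S\cup T$, so that $|Z|\le2k$. By the Harris inequality, $\sigma_V(w_T,S)\le\mathbb E\,c(I(Z),I(Z))$. An active pair is reached from at most two seeds of $Z$. A random subset of $Z$ of size $\min\{k,|Z|\}$ keeps those seeds with probability at least $\frac{k(k-1)}{2k(2k-1)}\ge\frac16$. Hence $\mathbb E\,c(I(Z),I(Z))\le 12\,\mathrm{OPT}_1$.

(b) In (1) with $U=V$, the first term has expectation at most $2\,\mathrm{OPT}_1$. The set $X$ is the union of the three sets $X'$, so (F1) gives
$$\sigma_{V\setminus X}(c_X,T)\le\sum_{X'}\sigma_{V\setminus X'}(c_{X'},T).$$
Splitting $T$ into two halves proves the inequality. Its left side is at most the profit of the two-batch policy that seeds $S'$ and then the maximizing $T$. So $M\le2\,\mathrm{OPT}_1+6\,\mathrm{OPT}_2$. □

### 3.3 Depletion

Put $\ell=\lceil2\log n\rceil$ and $\gamma=\ell+3$.

**Lemma 2** *Let $m_U(s)\ge0$ be nondecreasing in $U$, and let $1\le q\le n$. Suppose that*
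$$\sum_{j=1}^q\mathbb E\,m_{U_{j-1}}(s_j)\le B$$
*for every $U_0$ and every fixed sequence $s_1,\dots,s_q$. Then $\ell$ adaptively chosen batches, each of at most $q$ seeds, leave an inactive set $W$ with $\mathbb E\max_s m_W(s)\le3B/q$.*

*Proof* We may assume $B>0$. Let $U_0$ be the current inactive set. Build a fixed sequence by choosing $s_j$ to maximize $\mathbb E\,m_{U_{j-1}}(s_j)$. For some $j$ this maximum is at most $B/q$. Seed $s_1,\dots,s_{j-1}$ as one batch. By Markov's inequality, each node then has $m(s)>2B/q$ with conditional probability at most $1/2$.

The values $m(s)$ never increase. After $\ell$ batches, each node therefore exceeds $2B/q$ with probability at most $2^{-\ell}$. The hypothesis also gives $m\le B$. Thus $\mathbb E\max_s m_W(s)\le2B/q+n2^{-\ell}B\le3B/q$. □

**Lemma 3** *A policy on $G[U]$ with $q\le k$ seeds activates expected weight at most $\gamma B$, where $B=\max_{|S|\le q}\sigma_U(w,S)$.*

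*Proof* Apply Lemma 2 in $G[U]$ with $m_{U'}(s)=\sigma_{U'}(w,\{s\})$. Its hypothesis holds by (F1) and (F2). Each of the $\ell$ batches gains at most $B$ in expectation. If the policy is run afterwards, it gains at most $q\cdot3B/q$ more. Now use (F3). □

## 4 Two-batch policies

A cascade can matter for later seeds in two ways. It may by itself make some follow-up seeds worth more than their price $\lambda$, and a second batch can collect this surplus. Otherwise, the value of a later seed accumulates in small steps. We show that such seeds can be identified early, which bounds their value by the non-adaptive benchmark $N$.

Put $K=\gamma\lceil\log(k+1)\rceil=O(\log^2n)$.

### 4.1 Weights that grow over time

**Lemma 4** *Consider a policy on $G[U_0]$. For $0\le i<k$, let $a_i$ be a weight determined by the history up to step $i$ and by independent random numbers drawn at the start. Then*
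$$\mathbb E\sum_{0\le i<j\le k}a_i(X_j)\le K\,\mathbb E\max_{|T|\le k}\sum_{i}\sigma_{U_i}(a_i,T).$$

*Proof* Place the indices $0,\dots,k$ in a dyadic interval of length $2^{\lceil\log(k+1)\rceil}$. For each pair $i<j$, exactly one dyadic subinterval $Q$ has $i$ in its left half $Q^-$ and $j$ in its right half $Q^+$. Discard indices greater than $k$, and discard intervals whose right half becomes empty.

Condition on the history at time $t=\max Q^-$. The weight $a=\sum_{i\in Q^-}a_i$ is now fixed, and the steps in $Q^+$ form a policy on $G[U_t]$. By Lemma 3 there is a set $T_Q$ with $|T_Q|\le|Q^+|$ such that the conditional expectation of $\sum_{j\in Q^+}a(X_j)$ is at most
$$\gamma\,\sigma_{U_t}(a,T_Q)\le\gamma\sum_{i\in Q^-}\sigma_{U_i}(a_i,T_Q).$$
Intervals of equal length are disjoint, so the union of their sets $T_Q$ has at most $k$ nodes. Replace each $T_Q$ by this union, and sum over the $\lceil\log(k+1)\rceil$ lengths. □

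### 4.2 Identifying seeds early

**Lemma 5** *Let $\lambda>0$. Let $F_1,\dots,F_k$ be monotone submodular functions on subsets of $V$, with $F_i(\emptyset)=0$ and $F_i(\{t\})\le\lambda$ for all $t$. There are sets $T_0\subseteq\dots\subseteq T_k$, where $T_i$ depends only on $F_1,\dots,F_i$ and on random numbers $\xi$ drawn at the start, such that $\Lambda=\sum_i\mathbb E_\xi F_i(T_{i-1})$ satisfies*
$$\mathbb E_\xi|T_k|\le1+\Lambda/\lambda,\qquad \sum_iF_i(T)\le\Lambda+|T|\lambda\log n\quad\text{for all }T.$$

*Proof* Let the $\xi_t$, $t\in V$, be independent and uniform on $[0,1]$. Put $T_i=\{t:\xi_t\le x_i(t)\}$, where $x_0(t)=1/n$ and
$$d_i(t)=\mathbb E_\xi\big[F_i(T_{i-1}\cup\{t\})-F_i(T_{i-1})\big],\qquad x_i(t)=x_{i-1}(t)\big(1+d_i(t)/\lambda\big).$$
We have $0\le d_i(t)\le\lambda(1-x_{i-1}(t))$, so every $x_i(t)$ stays at most $1$. Since $1+y\ge2^y$ on $[0,1]$, it follows that $\sum_id_i(t)\le\lambda\log n$. Submodularity gives
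$$F_i(T)\le\mathbb E_\xi F_i(T_{i-1})+\sum_{t\in T}d_i(t),$$
and summing over $i$ proves the second claim.

For the first claim, independence of the $\xi_t$ and submodularity give
$$\sum_tx_{i-1}(t)d_i(t)\le\mathbb E_\xi\sum_{t\in T_{i-1}}\big[F_i(T_{i-1})-F_i(T_{i-1}\setminus\{t\})\big]\le\mathbb E_\xi F_i(T_{i-1}).$$
So $\sum_t x_i(t)$ starts at $1$ and grows by at most $\Lambda/\lambda$ in total. □

**Lemma 6** *If $k\lambda\ge2KN$, every policy on $G[U_0]$ satisfies*
$$\mathbb E\Big[\sum_ic(X_i,X_i)+\max_{|T|\le k}\sum_i\sigma_{U_i}(c_{X_i},T)\Big]\le\sum_i\mathbb E\,\mu^\lambda_{U_{i-1}}(\{s_i\})+3k\lambda\log n.\tag{2}$$

*Proof* Put $f_i(T)=\sigma_{U_i}(c_{X_i},T)$ and $g_i=\max_{|T|\le k}(f_i(T)-\lambda|T|)$. By (1),
$$\mathbb E[c(X_i,X_i)+g_i]=\mathbb E\,\mu^\lambda_{U_{i-1}}(\{s_i\}).\tag{3}$$
Define the truncation
$$F_i(T)=\min_{T'\subseteq V}\big(f_i(T')+\lambda|T\setminus T'|\big).$$
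This function is monotone, and the minimum is attained at a subset of $T$. It is submodular: given minimizers $T_1'\subseteq T_1$ and $T_2'\subseteq T_2$, use $T_1'\cup T_2'$ for $T_1\cup T_2$ and $T_1'\cap T_2'$ for $T_1\cap T_2$. Moreover $F_i(\emptyset)=0$, $F_i(\{t\})\le\lambda$ and $F_i\le f_i$.

For $|T|\le k$ and a minimizer $T'\subseteq T$,
$$f_i(T)\le f_i(T')+f_i(T\setminus T')\le F_i(T)+g_i.$$
Apply Lemma 5 to the $F_i$, with $\xi$ independent of the run. We obtain
$$\max_{|T|\le k}\sum_if_i(T)\le\sum_ig_i+\Lambda+k\lambda\log n.\tag{4}$$

It remains to bound $\mathbb E\Lambda$. By (F1), $F_j(T_{j-1})\le f_j(T_{j-1})\le w_{T_{j-1}}(X_j)$. Put $a_0=w_{T_0}$ and $a_i=w_{T_i}-w_{T_{i-1}}\ge0$. The weight $a_i$ is known after step $i$, and $w_{T_{j-1}}=\sum_{i<j}a_i$. Lemma 4 therefore gives
$$\mathbb E\Lambda\le K\,\mathbb E\max_{|S|\le k}\sigma_V(w_{T_k},S)\le KN\,\mathbb E\Big\lceil\frac{|T_k|}{k}\Big\rceil\le KN\Big(1+\frac1k+\frac{\mathbb E\Lambda}{k\lambda}\Big).$$
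The middle step splits $T_k$ into sets of size at most $k$, and the last step uses the size bound of Lemma 5. Since $KN\le k\lambda/2$, we get $\mathbb E\Lambda\le3KN\le\frac32k\lambda$. Together with (3) and (4), this proves (2). □

### 4.3 Comparison with the optimal policy

**Lemma 7** *Let $s_1,\dots,s_k$ be a fixed sequence, and let $S$ be the set of its nodes. If $2\mu^0_V(S)\le k\lambda$, then for every $U_0$,*
$$\sum_j\mathbb E\,\mu^\lambda_{U_{j-1}}(\{s_j\})\le k\lambda.$$

*Proof* Let $T_j$ be the maximizing set in (1) at step $j$. These sets are recorded but not seeded. The sum in the statement equals $\mathbb E\sum_j(y_j-\lambda|T_j|)$, where
$$y_j=c\big(X_j,I_{U_{j-1}}(\{s_j\}\cup T_j)\big).$$
Divide the steps into consecutive blocks, closing a block as soon as its sets $T_j$ have total size at least $k$. Let $b$ be the number of nonempty blocks. Then $\sum_j\lambda|T_j|\ge(b-1)k\lambda$.

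Condition on a block starting after step $i$, and put $S'=\{s_{i+1},\dots,s_k\}$. The union $T$ of the block's sets $T_j$ has fewer than $2k$ nodes. It is determined by the feedback of $S'$ in $G[U_i]$. The sets $X_j$ are disjoint, so the sum of $y_j$ over the block is at most $c(I_{U_i}(S'),I_{U_i}(S'\cup T))$.

Splitting $T$ into two sets of size at most $k$ bounds the conditional expectation of this sum by $2\mu^0_{U_i}(S')\le2\mu^0_V(S)\le k\lambda$. Hence $\mathbb E\sum_jy_j\le k\lambda\,\mathbb Eb$. Subtracting the payments proves the lemma. □

**Theorem 1** *For every IC network with nonnegative pairwise profits and every $2\le k\le n$,*
$$\mathrm{OPT}\le O(\log^3n)\,\mathrm{OPT}_2+O(\log^5n)\,\mathrm{OPT}_1 .$$
*In particular, $\mathrm{OPT}\le O(\log^5n)\,\mathrm{OPT}_2$.*

*Proof* Set $k\lambda=2(M+KN)$. By Lemma 7, we may apply Lemma 2 with $m_U(s)=\mu^\lambda_U(\{s\})$, $q=k$ and $B=k\lambda$. Let $Y_a$ be the set newly activated by batch $a$, for $1\le a\le\ell$, and let $W_a$ be the inactive set after it. Then
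$$\mathbb E\max_s\mu^\lambda_{W_\ell}(\{s\})\le3\lambda.\tag{5}$$
Now run an optimal policy, and let $Y$ be the set it newly activates. By (F3), $2\,\mathrm{OPT}\le\mathbb E\,c(A,A)$, where $A=Y_1\cup\dots\cup Y_\ell\cup Y$.

We first count pairs that meet some $Y_a$. Put $\kappa_a=\max_{|T|\le k}\sigma_{W_a}(c_{Y_a},T)$. By (1) and the monotonicity of $\mu$, we have $\mathbb E[c(Y_a,Y_a)+\kappa_a]\le M$. For $b>a$, (F1) and (F2) give $\mathbb E\,c(Y_a,Y_b)\le\mathbb E\kappa_a$. Lemma 3 gives $\mathbb E\,c(Y_a,Y)\le\gamma\,\mathbb E\kappa_a$. These pairs thus contribute at most $2\ell(\ell+\gamma)M$ to $\mathbb E\,c(A,A)$.

For pairs inside $Y$, condition on the batches. The optimal policy acts as a policy on $G[W_\ell]$, and
$$c(Y,Y)=\sum_ic(X_i,X_i)+2\sum_{i<j}c_{X_i}(X_j).$$
By Lemma 4 with $a_0=0$ and $a_i=c_{X_i}$, the expectation of this sum is at most $2K$ times the left side of (2). Lemma 6 and (5) give
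$$\mathbb E\,c(Y,Y)\le2K(3k\lambda+3k\lambda\log n).$$
Altogether $\mathrm{OPT}\le O(\log^3n)(M+KN)$, and Lemma 1 completes the proof. □

## 5 Upper bound and lower bound on the adaptivity gap

### 5.1 Upper bound

By Theorem 1, it suffices to compare two batches with one. We must bound how much a provider gains by selecting the weight $w_T$ after seeing $I(S)$. Nodes that are often active are handled by Lemma 8, and the remaining nodes by a martingale argument.

**Lemma 8** *If $\mathbb P[v\in I(S)]\ge\varepsilon>0$ for all $v\in H$, then for every weight $w$,*
$$\sigma_V(w,H)\le\frac{1+\ln n}{\varepsilon}\,\sigma_V(w,S).$$

*Proof* By linearity it suffices to consider a single target $b$. Let $R_U$ be the set of nodes with a live path to $b$ inside $U$, which is empty if $b\notin U$. Put $h(R)=\sum_{j=1}^{|R\cap H|}1/j$. Let $A'$ be a copy of $I(S)$ drawn from an independent realization.

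If $b\notin I(S)$, then $R_V=R_{V\setminus I(S)}$. If $b\in I(S)$, then $R_{V\setminus I(S)}$ is empty. So (F2) gives
$$\mathbb E\,h(R_{V\setminus A'})=\mathbb E\big[h(R_V)\mathbf 1_{b\notin I(S)}\big].$$
It follows that
$$\mathbb E\big[h(R_V)-h(R_{V\setminus A'})\big]=\mathbb E\big[h(R_V)\mathbf 1_{b\in I(S)}\big]\le(1+\ln n)\,\mathbb P[b\in I(S)].$$

On the other hand, $R_{V\setminus A'}\subseteq R_V\setminus A'$. Given $R_V$, each node of $R_V\cap H$ lies in $A'$ with probability at least $\varepsilon$. Each such removal lowers $h$ by at least $1/|R_V\cap H|$. The left side is therefore at least $\varepsilon\,\mathbb P[R_V\cap H\ne\emptyset]=\varepsilon\,\mathbb P[b\in I(H)]$. □

**Lemma 9** *Let $|S|\le k$, $H\supseteq S$ and $J=|I(S)\setminus H|$. Then*
$$\mathbb E\max_{|T|\le k}w_T(I(S))\le\max_{|T|\le k}\sigma_V(w_T,H)+\gamma N\Big(1+\sqrt{2\,\mathbb E[J]\ln n/k}\Big).$$

*Proof* Fix $T$, and put $w=w_T$ and $\theta=\gamma N/k$. For a node set $Y$ and an edge set $D$, consider the following problem. The edges in $D$ are deleted, and $Y$ is seeded for free and observed. Further seeds may then be bought adaptively at price $\theta$ each. Let $\Phi(Y,D)$ be the optimal expectation of the active weight minus the payments.

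One may buy nothing, ignore a free seed, or buy $v$ first. Hence
$$w(Y)\le\Phi(Y,D)\le\Phi(Y\cup\{v\},D)\le\Phi(Y,D)+\theta.\tag{6}$$
An edge $e=(u,v)\notin D$ with $u\in Y$ is seen before any purchase, so
$$\Phi(Y,D)=p_e\Phi(Y\cup\{v\},D\cup\{e\})+(1-p_e)\Phi(Y,D\cup\{e\}).\tag{7}$$
When $D=\emptyset$, group the purchases into blocks of $k$. Conditional on its start, a block gains at most $\gamma N$ in expectation, by Lemma 3. Every block except the last costs $k\theta=\gamma N$. Thus
$$\Phi(H,\emptyset)\le\sigma_V(w,H)+\gamma N.\tag{8}$$

Now reveal $I(S)$ one edge at a time, starting from $Z=S$ and $D=\emptyset$. While some edge $e=(u,v)\notin D$ has $u\in Z$ and $v\notin Z$, reveal its live indicator $\zeta$ and add $e$ to $D$. If $\zeta=1$, add $v$ to $Z$.

By (6) and (7), each step changes $\Phi(H\cup Z,D)$ by $\delta(\zeta-p_e)$, where $\delta\in[0,\theta]$ is known before the step. If $v\in H$, then $\delta=0$. Among the steps with $v\notin H$, exactly $J$ have $\zeta=1$.

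Let $\eta>0$ and $a=\eta\delta/\theta\le\eta$. Since $e^{a-a^2/2}\le1+a$, each step satisfies, conditionally on the past,
$$\mathbb E\,e^{a(\zeta-p_e)-\eta^2\zeta/2}\le\exp\big(p_e(e^{a-\eta^2/2}-1-a)\big)\le1.$$
The final value of $\Phi$ is at least $w(I(S))$. Multiplying over the steps with $v\notin H$ gives
$$\mathbb E\exp\Big(\frac\eta\theta\big(w(I(S))-\Phi(H,\emptyset)\big)-\frac{\eta^2J}2\Big)\le1.$$
Sum this over the at most $n^k$ sets $T$ of size $k$, which suffice by monotonicity. Jensen's inequality and (8) then give
$$\mathbb E\max_Tw_T(I(S))\le\max_T\sigma_V(w_T,H)+\gamma N+\theta\Big(\frac{k\ln n}{\eta}+\frac{\eta\,\mathbb EJ}2\Big).$$
Optimizing $\eta$ proves the lemma. □

**Theorem 2** *For every IC network with nonnegative pairwise profits and every $2\le k\le n$,*
$$\frac{\mathrm{OPT}}{\mathrm{OPT}_1}=O\Big(\min\big\{\sqrt\chi,\ (n/k)^{1/3}\big\}\log^5n\Big).$$

*Proof* Consider an optimal two-batch policy, whose first batch $S$ may be taken deterministic. Pairs activated within a single batch earn at most $2\,\mathrm{OPT}_1$ in total. By (F1) and (F2), the remaining pairs earn at most $\mathbb E\max_{|T|\le k}w_T(I(S))$. We apply Lemma 9 in two ways.

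With $H=S$, we have $\sigma_V(w_T,H)\le N$ and $\mathbb EJ\le k\chi$. The resulting bound is $O(\sqrt\chi\log^{3/2}n)N$.

Alternatively, let $\varepsilon=(k/n)^{1/3}$ and $H=\{v:\mathbb P[v\in I(S)]\ge\varepsilon\}$. Lemma 8 gives $\sigma_V(w_T,H)\le(1+\ln n)N/\varepsilon$, while $\mathbb EJ\le\varepsilon n$. The resulting bound is $O((n/k)^{1/3}\log^{3/2}n)N$.

By Lemma 1(a), $\mathrm{OPT}_2\le O(\min\{\sqrt\chi,(n/k)^{1/3}\}\log^{3/2}n)\,\mathrm{OPT}_1$. Substitute this into Theorem 1. □

### 5.2 Lower bound

Fix an integer $L\ge2$. A *community* has layers $0,\dots,L$. Layer $0$ is a single root, and every other layer has $L^2$ nodes. Each node has an edge of probability $L^{-2}$ to every node of the next layer.

The expected number of live paths from a node to any later layer is exactly $1$. Let $Z_t$ be the number of nodes in layer $t$ reached from the root.

**Lemma 10** *We have $\mathbb EZ_t\ge1/2$ for all $t\le L$, and $\mathbb P[Z_L\ge L/16]\ge1/(32L)$.*

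*Proof* Given $Z_t=z$, the variable $Z_{t+1}$ is binomial with mean between $z-z^2/(2L^2)$ and $z$. Its second moment is at most $z^2+z$. Hence $\mathbb EZ_t^2\le t+1$, and
$$\mathbb EZ_t\ge1-\frac{L(L+1)}{4L^2}\ge\frac12 .$$

Let $q_t$ be the probability that a node in layer $L-t$ reaches layer $L$. The Harris inequality gives
$$1-q_{t+1}\ge(1-q_t/L^2)^{L^2}\ge(1-q_t/2)^2.$$
Thus $1/q_{t+1}\ge1/q_t+1/4$, and $q_L\le4/L$. Values of $Z_L$ below $L/16$ therefore contribute at most $1/4$ to its mean. By Cauchy–Schwarz,
$$\mathbb P[Z_L\ge L/16]\ge\frac{(1/4)^2}{L+1}\ge\frac1{32L}.\qquad\square$$

**Theorem 3** *For all integers $k,L\ge2$, there is an acyclic network with at most $kL^4$ nodes and profits in $\{0,1\}$ such that*
$$L^2/6\le\chi\le2L^2\qquad\text{and}\qquad\mathrm{OPT}_2\ge\frac{L}{1600}\,\mathrm{OPT}_1 .$$

*Proof* Take $\lfloor k/2\rfloor$ hubs. Give each hub $L$ communities of its own, with an edge of probability $1$ from the hub to each root. Give each community an isolated *partner*, which has profit $1$ with every node in its last layer. All other profits are zero.

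There are $\lfloor k/2\rfloor(1+2L+L^4)\le kL^4$ nodes. Each node reaches at most $1+L(L+1)\le2L^2$ nodes in expectation, and each hub reaches at least $L^2/2$. Since $\lfloor k/2\rfloor\ge k/3$, the bounds on $\chi$ follow.

For a fixed seed set, the profit is the number of active last-layer nodes whose partner is seeded. A seed inside a community contributes at most $1$ in expectation. The hubs contribute at most $1$ in expectation for each seeded partner. Hence $\mathrm{OPT}_1\le k$.

Now seed all hubs, observe, and for each hub seed the partner of its community with the largest $Z_L$. The communities are independent. By Lemma 10, this largest value is at least $L/16$ with probability at least $1-e^{-1/32}\ge1/33$. Thus $\mathrm{OPT}_2\ge\lfloor k/2\rfloor L/528\ge kL/1600$. □

The gap of this network is $\Omega(\sqrt\chi)$. Taking $L=\lfloor(n/k)^{1/4}\rfloor$ and adding isolated nodes gives a gap of $\Omega((n/k)^{1/4})$ for all $n\ge16k$, and for smaller $n$ that bound is trivial. Adding edges of probability zero from the last layers to the partners puts all profits on edges, as in [19].

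## 6 Algorithm

If all edge probabilities are zero, the problem is weighted densest $k$-subgraph and feedback is useless. An adaptive algorithm must therefore cope with the difficulty of the non-adaptive problem. We show that, up to logarithmic factors, it faces no other difficulty.

### 6.1 Two-batch greedy policy

For a monotone submodular function with $f(\emptyset)=0$, the first $q$ greedy choices achieve at least $1-1/e>1/2$ times the value of any $q$ nodes [18].

To approximate the maximum in (1), run the greedy algorithm for $k$ steps on $f(T)=\sigma_{U\setminus X}(c_X,T)$. Keep the prefix, possibly empty, that maximizes $f(T)-\lambda|T|$. Let $\hat\mu^\lambda_U(s)$ be the value of this rule for $S=\{s\}$. Comparing with the prefix whose length is that of an optimal set for price $2\lambda$ gives
$$\tfrac12\mu^{2\lambda}_U(\{s\})\le\hat\mu^\lambda_U(s)\le\mu^\lambda_U(\{s\}).\tag{9}$$

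**Algorithm 1** Two-batch greedy policy

1. For each $\lambda=2^ic_{\max}/k$ with integer $i\ge0$ and $2^i\le4Kn^2$, perform steps 2 and 3.
2. For $j=1,\dots,k$, choose $s_j$ to maximize $\mathbb E\,\hat\mu^\lambda_{V\setminus I(\{s_1,\dots,s_{j-1}\})}(s_j)$. No node is seeded yet. Put $S_\lambda=\{s_1,\dots,s_k\}$.
3. Split $S_\lambda$ into three parts of size at most $\lfloor k/2\rfloor$. For each part $S'$, form the following candidate policy. Seed $S'$, observe $X'=I(S')$, and then seed $\lceil k/2\rceil$ nodes chosen greedily for $\sigma_{V\setminus X'}(c_{X'},\cdot)$.
4. Return the candidate with the largest expected profit.

### 6.2 Approximation ratio

**Theorem 4** *If all expectations are evaluated exactly, the expected profit $P$ of the policy returned by Algorithm 1 satisfies*
$$\mathrm{OPT}\le O(\log^4n)\,P+O(\log^6n)\,\mathrm{OPT}_1.\tag{10}$$

*Proof* Let $Q=\max_\lambda\mu^0_V(S_\lambda)$. Lemma 1(b) and the greedy guarantee give
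$$Q\le2\,\mathrm{OPT}_1+12P.\tag{11}$$
Since $c_{\max}\le2Q+KN\le2Kn^2c_{\max}$, some price in step 1 satisfies
$$2Q+KN\le k\lambda\le2(2Q+KN).$$
Fix this price, and put $X=I(S_\lambda)$ and $U=V\setminus X$.

By Lemma 7 and (9), one of the $k$ maxima in step 2 is at most $\lambda$. The first inequality in (9) and the monotonicity of $\mu$ then give
$$\mathbb E\,\mu^{2\lambda}_U(\{s\})\le2\lambda\quad\text{for every fixed node }s.\tag{12}$$

Run an optimal two-batch policy after $S_\lambda$, taking its first batch $S^*$ to be deterministic. Let $Y$ and $Y'$ be the sets newly activated by its two batches. Pairs inside $X$, inside $Y$ or inside $Y'$ earn at most $3\,\mathrm{OPT}_1$ in total. By (1), both $\mathbb E\,c(X,Y)$ and $\mathbb E\,c(X,Y')$ are at most $Q$.

To bound $c(Y,Y')$, regard $S^*$ as a sequence of $k$ seeds in $G[U]$. Then $Y=\bigcup_iX_i$, and (F1) and (F2) give
$$\mathbb E\,c(Y,Y')\le\mathbb E\max_{|T|\le k}\sum_i\sigma_{U_i}(c_{X_i},T).$$
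Apply Lemma 6 with price $2\lambda$. The nodes of $S^*$ are fixed, so (12) bounds the right side by $2k\lambda+6k\lambda\log n$. Therefore
$$\mathrm{OPT}_2\le O(\log n)(Q+KN)\le O(\log n)\,P+O(\log^3n)\,\mathrm{OPT}_1 .$$
Substituting this into Theorem 1 proves (10). □

### 6.3 Implementation

**Theorem 5** *There is a randomized polynomial-time algorithm that, with probability at least $1-1/n$, returns a two-batch policy satisfying (10). The policy itself runs in polynomial time. Consequently, a polynomial-time $\alpha$-approximation for non-adaptive profit maximization, where $\alpha\ge1$ may depend on $n$ and $k$, gives a randomized polynomial-time $O(\alpha\log^6n)$-approximation for the adaptive problem.*

*Proof* Put $\delta=c_{\max}/n^2$. All sampled quantities are bounded in absolute value by $\mathrm{poly}(n)\,c_{\max}$. By Hoeffding's inequality, polynomially many simulations estimate any of their means within $\delta$, with exponentially small failure probability.

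Use such estimates inside the greedy rules. A greedy prefix of length $q$ then loses at most $2q\delta$, and the choice of prefix loses at most $2\delta$. Failures can be made to cost at most $\delta$ in expectation.

Redefine $\hat\mu$ as the value of this randomized rule. The second inequality in (9) still holds, and the first holds up to an additive $O(k\delta)$. The expectations in steps 2 and 4 are now means of variables that can be sampled in polynomial time. Estimate all of them within $\delta$, with total failure probability at most $1/n$.

Since $k\delta\le c_{\max}/k\le\min\{\lambda,\mathrm{OPT}_1\}$, these errors change only the constants in (11) and (12). The proof of Theorem 4 therefore applies.

Finally, choose by a fair coin between the returned policy and the $\alpha$-approximate seed set. The expected profit is at least $(P+\mathrm{OPT}_1/\alpha)/2$, which is $\Omega(\mathrm{OPT}/(\alpha\log^6n))$ by (10). □

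## 7 Conclusion

For pairwise profits under the IC model with full-adoption feedback, committing to all seeds in advance can cost a factor of $\sqrt\chi$, and this is the worst case up to a polylogarithmic factor in $n$. After one observation, all further adaptivity is worth at most a polylogarithmic factor. Up to such a factor, the adaptive problem is also no harder to approximate than the non-adaptive one.

The worst-case exponent of $n/k$ remains open between $1/4$ and $1/3$. We have not optimized the powers of the logarithm. Our proofs use the independence of edges and the pairwise form of the profit, so they do not cover threshold models or interactions among three or more users.
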